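# Elementary derivation of the critical line of a two-state finite-time information machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the phase transition in the optimized information machine of Bauer, Barato and Seifert. The setting is theirs: two states with rates $e^{-E}$ and $1$, initially equally probable, any period $t>0$ and any measurement error $0<\epsilon<1/2$. The proof rests on one fact: under the optimal protocol, the final occupation probability increases with the initial one, with slope less than one. It follows that the machine overrules a positive fraction of its measurements if $t<t_c(\epsilon)$, and none otherwise. The critical line, previously given by nested transcendental equations, is parametrized by elementary functions. We also prove that the machine extracts strictly more work on average than its memory-less counterpart, and we recover its two second law inequalities.

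## 1. Introduction

A controller that measures a small system can extract work from a single heat bath [1]. Stochastic thermodynamics [2] bounds this work by the information acquired [3, 4]. In finite time the work also depends on the protocol, and optimal protocols have been found by variational methods for Langevin particles [5] and two-level systems [6].

Bauer, Barato and Seifert [7] combined optimal protocols with repeated imperfect measurements. Their main result is the exact location of a transition to a phase in which the machine sometimes acts against its latest measurement. They solve a variational problem with the product logarithm, derive a two-branch recursion with auxiliary sign variables, and read off the critical condition from cobweb diagrams. Bechhoefer [8] and Lathouwers and Bechhoefer [9] related such transitions to filtering in hidden Markov models, where the threshold is set by one discordant observation after a long run of equal ones. For uncontrolled chains, conditions under which the best filter uses only the last observation are also known in information theory [10]. The explicit thresholds of [8, 9] assume a fixed transition matrix. In the optimized machine the rates depend on the controller's current estimate, so the prediction step is nonlinear.

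In this paper we show that this nonlinear step is increasing and has slope less than one, which takes a single differentiation. The idea of following a long run, taken from [7–9], then becomes a complete proof of a few lines. One inequality replaces the two-branch recursion. No fixed point has to be computed, because the critical period is simply the duration of one particular optimal process. The resulting formula shows that the transition is re-entrant in a narrow range of periods.

All results concern the model of [7] with $t>0$ and $0<\epsilon<1/2$, and no result of [7] is assumed. As there, "optimized" means that the work is maximized period by period. We do not address the numerical observations of [7] on how gain, efficiency and power vary over the phase diagram.

Sec. 2 treats a single period and Sec. 3 introduces the feedback. The critical line and the gain are derived in Sec. 4, and the second law inequalities in Sec. 5. Sec. 6 concludes. The appendices contain the check of optimality, the comparison with the critical condition of [7], and a supplement on long-time limits.

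## 2. Single period

### 2.1. Model

One of two levels stays at energy zero. The other follows a piecewise continuous protocol $E_\tau\ge0$ for $0\le\tau\le t$, and has energy zero before and after. We set $k_BT=1$. With upward rate $e^{-E_\tau}$ and downward rate $1$, the occupation probability of the raised level obeys

$$
\dot p_\tau=j_\tau-p_\tau,\qquad j_\tau\equiv e^{-E_\tau}(1-p_\tau). \tag{1}
$$

The internal energy starts and ends at zero, so the mean extracted work equals the mean absorbed heat. Let $H(p)\equiv-p\ln p-(1-p)\ln(1-p)$. Since $E=H'(p)-\ln(j/p)$, the work is

$$
W=\int_0^tE_\tau\dot p_\tau\,d\tau=H(p_t)-H(p_0)-\int_0^t(j_\tau-p_\tau)\ln\frac{j_\tau}{p_\tau}\,d\tau . \tag{2}
$$

The last integrand is non-negative. In particular, for $p_0=1/2$ the best protocol is $E_\tau=0$, with $W=0$ and $p_t=1/2$.

### 2.2. Optimal protocol

We write the solution found in [7] in parametric form. For $1\le a<b$, set

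$$
h(f)\equiv2f-\ln f,\qquad Z\equiv b(b-1)+b^2e^{1/b}, \tag{3}
$$

and

$$
t=h(b)-h(a),\qquad p_0=\frac{a(a-1)}{Z},\qquad p_t=\frac{b(b-1)}{Z}. \tag{4}
$$

Thus $0\le p_0<p_t<1/2$. Let $f_\tau$ increase from $a$ to $b$ according to $h(f_\tau)=h(a)+\tau$, so that $\dot f=f/(2f-1)$. Then (1) is solved by

$$
p_\tau=\frac{f_\tau(f_\tau-1)}{Z},\qquad j_\tau=\frac{f_\tau^2}{Z},\qquad E_\tau=\ln\frac{Z-f_\tau(f_\tau-1)}{f_\tau^2}. \tag{5}
$$

This protocol decreases to the final value $E_t=1/b>0$. Appendix A shows, from the inequality $\ln x\ge1-1/x$, that it is the unique maximizer of the work for the values of $t$ and $p_0$ in (4). The maximum is

$$
W_t(p_0)=\ln\frac{1-p_0}{1-p_t}+p_0\left(\frac1a-E_0\right). \tag{6}
$$

### 2.3. Final occupation probability

We now differentiate (4), taking $\beta\equiv h(b)$ and $t$ as independent variables, so that $h(a)=\beta-t$. From (3),

$$
d[f(f-1)]=f\,dh(f),\qquad dZ=b\,(1+e^{1/b})\,d\beta=(1+Z/b)\,d\beta .
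$$

Hence

$$
Z\,dp_t=(1-p_t)\,d\beta,\qquad Z\,dp_0=D\,d\beta-a\,dt, \tag{7}
$$

where

$$
D\equiv a-p_0(1+Z/b)=1-p_0+(a-1)(1-a/b)>1-p_t .
$$

Fix $t$ and let $a$ run from $1$ to $\infty$. By (7), $p_0$ increases strictly from $0$. Since $h'\ge1$ we have $b-a\le t$, and $Z/b^2\to2$, so both $p_0$ and $p_t$ tend to $1/2$. Every pair $t>0$, $0\le p_0<1/2$ therefore occurs exactly once in (4).

We can thus write $p_t=G_t(p_0)$, where $G_t$ is continuous on $[0,1/2]$ and $G_t(1/2)=1/2$. For $p_0<1/2$, equation (7) gives

$$
0<\frac{\partial G_t}{\partial p_0}=\frac{1-p_t}{D}<1,\qquad \frac{\partial G_t}{\partial t}=\frac{a(1-p_t)}{ZD}>0 . \tag{8}
$$

These inequalities are the basis of the proof.

## 3. Machines with feedback

### 3.1. Measurements

Just before period $i$ the system is in state $x_i=\pm1$ and is measured. The outcome $m_i$ is wrong with probability $\epsilon$, independently of the state and of the past. We write $m_1^i\equiv(m_1,\dots,m_i)$. Brackets $\langle\cdot\rangle$ denote the average over all outcomes, and $\langle\cdot\rangle_i$ the average over $m_i$ at fixed $m_1^{i-1}$.

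Let $u_i\le1/2$ be the probability, given $m_1^{i-1}$, of the less likely value of $x_i$. In a tie, either value is designated as the less likely one. Initially $u_1=1/2$. We call $m_i$ a *contradiction* if it shows the less likely value and a *confirmation* otherwise. Given the past outcomes, a contradiction has probability

$$
q_i=\epsilon+(1-2\epsilon)u_i,\qquad \epsilon\le q_i\le1/2 . \tag{9}
$$

By Bayes' rule, a confirmation multiplies the odds $r_i\equiv u_i/(1-u_i)$ by $\kappa\equiv\epsilon/(1-\epsilon)$, and a contradiction divides them by $\kappa$. A confirmation thus turns $u_i$ into $B(u_i)$, where

$$
B(u)\equiv\frac{\epsilon u}{\epsilon u+(1-\epsilon)(1-u)},\qquad 0<B'(u)\le4\epsilon(1-\epsilon)<1\quad\text{for }u\le\tfrac12 . \tag{10}
$$

The bound holds because $B'$ equals $\epsilon(1-\epsilon)$ divided by the square of the denominator, and the denominator is at least $1/2$.

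### 3.2. Optimized machine

The optimized machine raises the level that is less likely given $m_1^i$. It then applies the optimal protocol for the conditional occupation probability $p_0^{(i)}$ of that level. It extracts the work $W_t^{(i)}\equiv W_t(p_0^{(i)})$ and leaves $u_{i+1}=G_t(p_0^{(i)})$.

The measurement is called *non-reliable* if $P(x_i=m_i|m_1^i)<1/2$, so that the level just reported as occupied is raised. This happens exactly when $m_i$ is a contradiction and $r_i/\kappa<1$, that is, $u_i<\epsilon$.

The odds of the raised level are $\kappa r_i$ after a confirmation. After a contradiction they are $\min\{r_i/\kappa,\kappa/r_i\}\ge\kappa r_i$. Since $G_t$ is increasing,

$$
u_{i+1}\ge\Phi(u_i),\qquad \Phi\equiv G_t\circ B, \tag{11}
$$

with equality after a confirmation.

### 3.3. Memory-less machine

The memory-less machine always raises the level $-m_i$ and always uses the protocol $E_\tau$ that is optimal for $p_0=\epsilon$. The raised level is occupied exactly when the measurement is wrong, which has probability $\epsilon$. The mean work is therefore $W_t(\epsilon)$ in every period.

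We also need the work of this fixed protocol for another initial probability $p$. Equation (1) is linear, and the difference of two solutions is proportional to the decreasing function $\pi_\tau\equiv\exp[-\int_0^\tau(1+e^{-E_s})\,ds]$. This work is thus

$$
w(p)=W_t(\epsilon)+\gamma(\epsilon-p),\qquad \gamma\equiv-\int_0^tE_\tau\dot\pi_\tau\,d\tau>0 . \tag{12}
$$

## 4. Phase transition and gain

### 4.1. Critical line

Let $P_i$ be the probability that $m_i$ is non-reliable. The order parameter is

$$
\phi\equiv\lim_{N\to\infty}\frac1N\sum_{i=1}^NP_i . \tag{13}
$$

Our bounds hold period by period, so their proofs do not use the existence of such limits. Existence is shown in Appendix C.

As $b$ runs from $1$ to $\infty$, the function $(1-1/b)e^{-1/b}$ increases from $0$ to $1$, so it equals $\kappa$ for exactly one $b$. A function $t_c(\epsilon)$ on $0<\epsilon<1/2$ is therefore defined by

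$$
\epsilon=\frac{b-1}{b-1+be^{1/b}},\qquad
a=\frac12+\sqrt{\frac14+\frac{\epsilon\,b(b-1)}{\epsilon^2+(1-\epsilon)^2}},\qquad
t_c=2(b-a)-\ln\frac ba . \tag{14}
$$

The main result is that (14) is the critical line. For all $t>0$ and $0<\epsilon<1/2$, starting from equally probable states,

$$
\begin{cases}
P_i=0\ \text{ for all } i & \text{if } t\ge t_c(\epsilon),\\[2pt]
P_i\ge\epsilon\,2^{-n}\ \text{ for all } i>n & \text{if } t<t_c(\epsilon),
\end{cases} \tag{15}
$$

where the integer $n$ depends only on $t$ and $\epsilon$. Hence $\phi>0$ if and only if $t<t_c(\epsilon)$.

To prove this, note that by (8) and (10) the map $\Phi$ is an increasing contraction of $[0,1/2]$. It has a unique fixed point $u^\dagger$, to which all its iterates converge.

Suppose $u^\dagger\ge\epsilon$. Starting from $u_1=1/2$, inequality (11) gives $u_i\ge u^\dagger\ge\epsilon$ for all $i$. No measurement is ever non-reliable.

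Suppose $u^\dagger<\epsilon$, and choose $n$ with $\Phi^n(1/2)<\epsilon$. Whatever happened earlier, $n$ successive confirmations bring $u$ below $\epsilon$, and a contradiction that follows them is non-reliable. By (9), this sequence has probability at least $\epsilon\,2^{-n}$.

It remains to decide which case occurs. Since $\Phi(u)-u$ is strictly decreasing,

$$
u^\dagger\ge\epsilon\iff\Phi(\epsilon)\ge\epsilon\iff G_t\!\left(\frac{\epsilon^2}{\epsilon^2+(1-\epsilon)^2}\right)\ge\epsilon . \tag{16}
$$

Equations (14) are just (4) with $p_t=\epsilon$ and $p_0=B(\epsilon)=\epsilon^2/[\epsilon^2+(1-\epsilon)^2]$, where $0<B(\epsilon)<\epsilon$ ensures $1<a<b$. So (16) holds with equality at $t=t_c$. By (8), $G_t(B(\epsilon))$ increases strictly with $t$. Thus (16) is equivalent to $t\ge t_c$, which proves (15).

In words, $t_c$ is the duration of the optimal process that reduces the confidence gained from two agreeing measurements to that gained from one. Appendix B shows that this is the line of [7].

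Since $t_c\to0$ as $\epsilon\to0$, every period $t$ has a positive threshold $\epsilon_c(t)$ below which $\phi=0$. The line is not monotonic, however. At $b=10$, equation (14) gives $\epsilon\approx0.449$ and $t_c\approx1.033$, whereas $t_c\to1$ as $\epsilon\to1/2$ (Appendix B). For $1<t<1.03$ the order parameter therefore vanishes at small $\epsilon$, is positive at $\epsilon\approx0.449$, and vanishes again near $1/2$. This is why we describe the line by $t_c(\epsilon)$.

### 4.2. Gain

Let $R(p)\equiv W_t(p)-w(p)$, which is non-negative by optimality. Different initial probabilities have different optimal protocols, because their final energies $1/b$ differ. Uniqueness of the optimum then gives $R(p)>0$ for $p\ne\epsilon$.

Summing over the two outcomes of $m_i$, as in [7], gives

$$
\langle p_0^{(i)}\rangle_i=\epsilon u_i+\min\{(1-\epsilon)u_i,\ \epsilon(1-u_i)\}=\min\{u_i,\epsilon\}.
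$$

Together with (12), this yields

$$
\langle W_t^{(i)}\rangle-W_t(\epsilon)=\langle R(p_0^{(i)})\rangle+\gamma\,\langle\max\{\epsilon-u_i,0\}\rangle . \tag{17}
$$

Both terms are non-negative. The first is the benefit of adapting the protocol. The second is the benefit of overruling measurements, and it is positive exactly when $P_i>0$.

For $i\ge2$, both $m_{i-1}$ and $m_i$ are confirmations with probability at least $1/4$. In that case $p_0^{(i)}\le p_*\equiv B(G_t(\epsilon))<\epsilon$. Hence (17) is at least $\frac14\min_{[0,p_*]}R$, which is positive by continuity and independent of $i$.

Let an overline denote the mean over periods $1,\dots,N$. For all $t>0$ and $0<\epsilon<1/2$, the gain parameter therefore satisfies

$$
\alpha\equiv1-\frac{W_t(\epsilon)}{\lim_{N\to\infty}\langle\overline W_t\rangle}>0 . \tag{18}
$$

In [7] the sign of $\alpha$ was inferred from simulations and, in the phase $\phi=0$, from the convexity of the plotted function $W_t$.

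## 5. Second law inequalities

Let $\Delta H_t^{(i)}\equiv H(u_{i+1})-H(p_0^{(i)})$ be the entropy change in period $i$. Equation (2) gives $W_t^{(i)}\le\Delta H_t^{(i)}$ for every measurement history.

For the second inequality we follow [7] and keep the boundary term. At fixed $m_1^{i-1}$, the mutual information between $x_i$ and $m_i$ is the prior entropy minus the mean posterior entropy,

$$
I_t^{(i)}=H(u_i)-\langle H(p_0^{(i)})\rangle_i . \tag{19}
$$

The sum of $\langle I_t^{(i)}-\Delta H_t^{(i)}\rangle$ over $N$ periods telescopes to $\ln2-\langle H(u_{N+1})\rangle$, which lies in $[0,\ln2]$. Therefore

$$
\langle\overline W_t\rangle\le\langle\overline{\Delta H}_t\rangle\le\langle\overline I_t\rangle\le\langle\overline{\Delta H}_t\rangle+\frac{\ln2}{N} \tag{20}
$$

for every $N$, and the two bounds on the work coincide as $N\to\infty$.

For a memory-less machine with any fixed protocol, (2) with $p_0=\epsilon$ bounds the mean work per period by $H(p_t)-H(\epsilon)$. This is the inequality behind the interpretation in terms of a tape given in [7].

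## 6. Conclusion

The phase transition of the optimized two-state machine follows from the inequalities (8). They make the effect of a confirmation an increasing contraction, so the phase is decided by evaluating this map once, at $u=\epsilon$. This gives the elementary critical line (14) and reveals its re-entrant part. The strictly positive gain follows from comparing the optimal protocol with the fixed one.

The specific rates enter the proof of the transition only through Sec. 2. The criterion (16) applies equally to other rates whenever $G_t$ is an increasing map of $[0,1/2]$ into itself with slope at most one.

## Appendix A. Optimality of the protocol

We use the standard sufficiency argument of convex optimal control [11], bounding the dissipation from below by a total derivative. Fix $a$, $b$ and $f_\tau$ as in Sec. 2.2, and set

$$
c\equiv\frac f{f-1},\qquad\lambda\equiv\ln c+\frac1f .
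$$

From $\dot f=f/(2f-1)$ we get $\dot\lambda=-1/[f(f-1)]$.

Now let $p_\tau$ and $j_\tau$ belong to an arbitrary protocol with the same $t$ and $p_0$. The inequality $\ln x\ge1-1/x$ gives

$$
j\ln\frac{j}{cp}\ge j-cp,\qquad p\ln\frac{cp}{j}\ge p-\frac jc .
$$

Adding these and using $j=p+\dot p$, we find

$$
(j-p)\ln\frac jp\ \ge\ \lambda\dot p-\frac{p}{f(f-1)}=\frac{d}{d\tau}(\lambda p), \tag{A.1}
$$

with equality exactly when $j=cp$. By (2),

$$
W\le[H(p_t)-\lambda_tp_t]-[H(p_0)-\lambda_0p_0]. \tag{A.2}
$$

If $a=1$, so that $p_0=0$, the term $\lambda_0p_0$ is read as zero. Indeed $p_\tau\le\tau$, while $f_\tau-1\ge\tau/2$ shows that $\lambda_\tau$ diverges only logarithmically as $\tau\to0$.

The first bracket in (A.2) is strictly concave in $p_t$. It is maximal at $p_t=1/(1+e^{\lambda_t})=b(b-1)/Z$, where it equals $-\ln(1-p_t)$. The path (5) has this endpoint and satisfies $j=cp$, so it is optimal.

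Conversely, any optimal path must have this endpoint and obey the linear equation $\dot p=(c-1)p$. This fixes the path, and hence the protocol up to its values at isolated times. Finally, inserting $\lambda_0=H'(p_0)-E_0+1/a$ into (A.2) gives (6).

## Appendix B. Properties of the critical line

In [7] the line is given as $F_-(p_0^\dagger)=1/2$, where $p_0^\dagger$ is the fixed point of $F_+$. In our notation,

$$
F_+=B\circ G_t,\qquad F_-(p)=\frac{\epsilon[1-G_t(p)]}{\epsilon[1-G_t(p)]+(1-\epsilon)G_t(p)} .
$$

The contraction $F_+$ has the unique fixed point $p_0^\dagger=B(u^\dagger)$, and $G_t(p_0^\dagger)=u^\dagger$. Moreover, $F_-(p)-1/2$ has the sign of $\epsilon-G_t(p)$. Thus $F_-(p_0^\dagger)-1/2$ has the sign of $\epsilon-u^\dagger$, which is that of $t_c(\epsilon)-t$. The two descriptions agree.

The auxiliary line $F_-(0)=1/2$ of [7] concerns transients from other initial conditions. It is equivalent to $G_t(0)=\epsilon$, that is, to $t=h(b)-2$ with $b$ as in (14). For $t\ge h(b)-2$ we have $u_i\ge G_t(0)\ge\epsilon$ for all $i\ge2$, whatever the value of $u_1$. For $t_c<t<h(b)-2$, the choice $u_1=0$ gives $u_2<\epsilon$, so $m_2$ can be non-reliable. Such events are confined to a finite transient, because $u_i\ge\Phi^{i-1}(0)\to u^\dagger>\epsilon$.

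The ends of the line follow from (14). As $b\to1$, we have $\epsilon\to0$, $a\to1$ and $t_c\to0$. As $b\to\infty$, we have $\epsilon=\frac12-\frac1{2b}+O(b^{-2})$, and so $a(a-1)=(b-1)^2+O(1)$. Hence $b-a\to1/2$ and $t_c\to1$.

## Appendix C. Long-time limit

This appendix is not needed for (15), (17) or (20). It establishes the limits in (13) and (18). It also proves two properties seen numerically in [7]: the work is self-averaging and the transition is continuous.

We use the following special case of [12, 13]. Let a Markov chain on a compact interval move by finitely many strict contractions, chosen with probabilities that are Lipschitz in the position and bounded away from zero. Then it has a unique invariant probability measure $\mu$, and from every starting point its empirical distribution converges weakly to $\mu$ almost surely.

Let $y_i$ be the log-odds of $x_i=+1$ given $m_1^{i-1}$, and let $\ell\equiv-\ln\kappa$. Then $y_{i+1}=\psi(y_i+m_i\ell)$, where $\psi$ is the odd function defined by $\psi(H'(p))=H'(G_t(p))$ for $0<p\le1/2$. The outcome $m_i=+1$ has probability $Q(y_i)$, with $Q(y)\equiv\epsilon+(1-2\epsilon)/(1+e^{-y})$.

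The function $\psi$ is strictly increasing, and $|\psi|\le H'(G_t(0))<\infty$. Its derivative is

$$
\psi'=G_t'(p)\,\frac{p(1-p)}{G_t(p)[1-G_t(p)]}\le G_t'(p).
$$

By (8), $G_t'$ is continuous and less than one on $[0,1/2)$. As $p\to1/2$ we have $b-a\to t/2$, and hence $G_t'\to1/(1+t)$. So $\psi$ is a strict contraction and the quoted result applies. The quantities $W_t^{(i)}$ and $\Delta H_t^{(i)}$ are continuous functions of $y_{i+1}$, and $I_t^{(i)}$ is a continuous function of $y_i$. Their time averages therefore converge to constants, almost surely and in the mean.

The probability $P_i$ is the mean of $q_i\mathbf 1\{|y_i|>\ell\}$, a bounded function of $y_i$ that is continuous except at $\pm\ell$. The limit (13) thus exists if $\mu$ has no atoms. Suppose it had one, and take an atom of maximal mass $M$. By invariance it lies at some point $\psi(L)$, and

$$
M\le M\,[Q(L-\ell)+1-Q(L+\ell)]<M,
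$$

because $Q$ is strictly increasing. This is impossible.

For continuity, fix a point on the critical line and an integer $n$. At this point $u^\dagger=\epsilon$, so $u^\dagger>B(\epsilon)$ and $\Phi^n(1/2)>\epsilon$. Both inequalities persist in a neighbourhood. There $\kappa^2<r_i\le1$ for all $i$, so a contradiction leaves the raised level with odds at least $\kappa$. Equivalently, $p_0^{(i)}\ge\epsilon=B(1/2)$. By (11), it follows that $u_{i+k}\ge\Phi^k(1/2)>\epsilon$ for $1\le k\le n$. Non-reliable measurements are then more than $n$ periods apart, and $\phi\le1/(n+1)$. Since $n$ is arbitrary, $\phi$ tends to zero at the critical line.
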